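# On the Convergence of Alternating Minimization for Substochastic Inverse Eigenvalue Problems with Eigenvector Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Yao and Zhang use alternating minimization (AM) to construct a substochastic matrix with a prescribed spectrum and constrained eigenvectors. They prove that the limit points of the iterates satisfy the KKT conditions, and leave open whether the iterates converge. We answer this question. For any choice of the subproblem solutions, the whole sequence converges once the objective falls below an explicit positive threshold. In particular, every run whose objective tends to zero converges to a solution. For generic data such a run converges linearly, and one further quadratic program gives an exact solution after finitely many iterations. The threshold cannot be removed: in an example of order three, every subproblem has a unique solution and the iterates oscillate forever. A proximal term used only above the threshold makes every run converge. The convergence results allow complex and repeated eigenvalues.

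## 1 Introduction

A nonnegative square matrix whose row sums are at most one describes the transitions among the non-absorbing states of a Markov chain. The substochastic inverse eigenvalue problem with eigenvector constraints asks for such a matrix with a given spectrum, whose eigenvectors satisfy given linear conditions. Its main application is the minimal representation of phase-type distributions.

Liu, Yao and Zhang [1] treat real and distinct eigenvalues. They minimize a biconvex residual by alternating minimization (**AM**). Their main theorem says that the objective values converge, that limit points exist, and that each limit point satisfies the Karush-Kuhn-Tucker (**KKT**) conditions and is not a local maximum. It gives no rate. Their Remark 4 explains that convergence of the iterates is not obtained, because an iterate may be singular and the next subproblem may then have several solutions. In [2] the same authors handle complex and repeated eigenvalues through a real Jordan form, and again base the convergence analysis on a bound for the subproblem solutions.

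General theory does not settle the question. The two-block theorem of [3] concerns limit points only. The whole-sequence theorems of [4, 5] need proximal terms or uniformly strongly convex subproblems, and the algorithm of [1] has neither. Unregularized AM is known to converge in special cases such as rank-one tensor approximation [6], but it can diverge on specially constructed smooth convex functions [7].

In this paper we prove the following.

- On every run, the residual matrices converge, and the objective error after $\ell$ iterations is $O(\ell^{-1-2\kappa})$ for some $\kappa>0$.
- The iterates of the unmodified algorithm converge whenever the objective falls below an explicit $\tau>0$. If a proximal term is added while the objective is at least $\tau$, they always converge.
- For generic data, a run whose objective tends to zero converges linearly and yields an exact solution in finitely many steps.
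- Above $\tau$, the unmodified algorithm can diverge although every eigenvector iterate is nonsingular and every subproblem is uniquely solvable. Hence no tie-breaking rule ensures convergence.

The main tool is an identity that links the residual to the controllability and observability matrices of linear systems theory. Several other ideas are borrowed. We use the Łojasiewicz inequality of [8] as in [4, 5], and we compare an exact block step with a gradient step as in [9, 10]. Using the squared residual as a proximal weight comes from [11]. Tightening inequalities to obtain finite termination goes back at least to [12].

Throughout, $\mathbf 1$ is a column of ones, and inequalities between matrices are entrywise. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $X\cdot Y$ for its inner product, $\|\cdot\|_2$ for the spectral norm, and $\sigma_{\min}$ for the least singular value. The letter $C$ denotes positive constants independent of the iteration index.

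Section 2 states the problem. Section 3 proves the convergence theorem, Section 4 constructs the divergent run, and Section 5 concludes.

## 2 Problem Formulation

Let $n\ge2$, let $\Lambda\in\mathbb R^{n\times n}$, and let $\beta$ be a real row vector of length $n$. Put $K(M)=[\mathbf 1,M\mathbf 1,\dots,M^{n-1}\mathbf 1]$, and let $\mathcal O$ be the matrix with rows $\beta,\beta\Lambda,\dots,\beta\Lambda^{n-1}$. We assume that
$$\beta\mathbf 1=1,\qquad K(\Lambda)\text{ and }\mathcal O\text{ are nonsingular}.\tag{1}$$
Define the following sets of real $n$-by-$n$ matrices:
$$\mathcal A=\{A: A\ge0,\ A\mathbf 1\le\mathbf 1\},\qquad \mathcal P=\{P: P\mathbf 1=\mathbf 1,\ \beta P\ge0\}.$$

**Problem 1:** *Is there a pair $(A,P)\in\mathcal A\times\mathcal P$ with $PA=\Lambda P$?*

**Problem 2:** *If so, compute one.*

**Remark 1.** The setting of [1] is
$$\Lambda=\operatorname{diag}(\lambda),\quad 1>\lambda_1>\dots>\lambda_n,\quad \lambda_1>\max_{i\ge2}|\lambda_i|,\quad \beta\mathbf 1=1,\quad \textstyle\prod_i\beta_i\ne0.\tag{2}$$
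Here $K(\Lambda)$ is a Vandermonde matrix and $\mathcal O=K(\Lambda)^\top\operatorname{diag}(\beta)$, so (1) holds.

In general, the nonsingularity in (1) says that $(\beta,\Lambda,\mathbf 1)$ is a minimal realization, which puts no restriction on the spectrum. A solution of Problem 1 gives the phase-type representation $(\beta P,A)$ of the generating function $z\beta(I-z\Lambda)^{-1}(I-\Lambda)\mathbf 1$. The continuous-time problem (22) of [2], with Jordan form $\mathcal J$ and rate bound $\xi$, becomes Problem 1 under $\Lambda=I+\mathcal J/\xi$ and $A\mapsto I+A/\xi$. $\square$

Next we make "generic" precise. Let $\mathcal S$ be the simplex of probability row vectors, and put
$$\Psi(A,\alpha)=(\alpha A^k\mathbf 1)_{k=1}^{2n-1},\qquad h=(\beta\Lambda^k\mathbf 1)_{k=1}^{2n-1}.$$
Call the data *transversal* if $h$ is a regular value of the restriction of $\Psi$ to the relative interior of every face of the polytope $\mathcal A\times\mathcal S$, including the polytope itself. A value that is not attained counts as regular.

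**Remark 2.** By the semialgebraic Sard theorem [13], the values that fail this condition form a semialgebraic set of dimension less than $2n-1$. They therefore lie in the zero set of a nonzero polynomial depending only on $n$. Under (2), the map $(\lambda,\beta)\mapsto(\sum_i\beta_i\lambda_i^k)_{k=0}^{2n-1}$ has Jacobian determinant $\pm\prod_i\beta_i\prod_{i<j}(\lambda_i-\lambda_j)^4\neq0$. Thus $h$ ranges over an open set, and all data (2) outside a proper algebraic subset are transversal. $\square$

## 3 AM Approach

For $z=(A,P)$ put $R(z)=PA-\Lambda P$ and $\mathcal L(z)=\|R(z)\|^2$, and consider
$$\textbf{(OP)}:\qquad \min\{\mathcal L(z): z\in\mathcal A\times\mathcal P\}.$$
The algorithm uses a bounded sequence of weights $0\le\gamma_\ell\le\bar\gamma$.

**Step-a:** Choose $A_0\in\mathcal A$, and let $P_0$ minimize $\mathcal L(A_0,\cdot)$ over $\mathcal P$.

**Step-b:** Let $A_{\ell+1}$ minimize $\mathcal L(A,P_\ell)+\gamma_\ell\|A-A_\ell\|^2$ over $\mathcal A$.

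**Step-c:** Let $P_{\ell+1}$ minimize $\mathcal L(A_{\ell+1},P)+\gamma_\ell\|P-P_\ell\|^2$ over $\mathcal P$. Increase $\ell$ and return to Step-b.

The *unmodified* algorithm of [1] is the case $\gamma_\ell\equiv0$. The polyhedron $\mathcal P$ contains $\mathbf 1\mathbf 1^\top/n$, and a quadratic function bounded below on a nonempty polyhedron attains its infimum (the Frank-Wolfe theorem). So all steps are defined. When a minimizer is not unique, any one may be chosen.

Write $z_\ell=(A_\ell,P_\ell)$, $R_\ell=R(z_\ell)$, $\mathcal L_\ell=\mathcal L(z_\ell)$, and
$$\delta_\ell=\mathcal L_\ell-\mathcal L_{\ell+1},\qquad W_\ell=A_{\ell+1}-A_\ell,\qquad V_\ell=P_{\ell+1}-P_\ell.$$

**Lemma 1.** *We have $\mathcal L_\ell\ge\mathcal L(A_{\ell+1},P_\ell)\ge\mathcal L_{\ell+1}$ and*
$$\delta_\ell\ge\|P_\ell W_\ell\|^2+\|V_\ell A_{\ell+1}-\Lambda V_\ell\|^2+2\gamma_\ell\|z_{\ell+1}-z_\ell\|^2.\tag{3}$$
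*In particular, $\mathcal L_\ell$ decreases to a limit $\mathcal L_\infty$, and $\|R_{\ell+1}-R_\ell\|\le\sqrt{2\delta_\ell}$.*

*Proof:* Expand the objective of Step-b about its minimizer and evaluate it at $A_\ell$. The linear term is nonnegative, so
$$\mathcal L_\ell\ge\mathcal L(A_{\ell+1},P_\ell)+\|P_\ell W_\ell\|^2+2\gamma_\ell\|W_\ell\|^2.$$
Adding the analogous inequality for Step-c gives (3). Finally, $R_{\ell+1}-R_\ell=P_\ell W_\ell+(V_\ell A_{\ell+1}-\Lambda V_\ell)$. $\square$

Call $(A,P)$ *regular* if $P$ is nonsingular and the equations $VA=\Lambda V$, $V\mathbf 1=0$ force $V=0$. Near a regular pair, (3) controls the step even when $\gamma_\ell=0$. The next proposition shows that a small residual forces regularity. Define
$$m=\sum_{j=0}^{n-2}\|\Lambda^j\|_2,\qquad \tau=\Big(\frac{\sigma_{\min}(K(\Lambda))}{nm}\Big)^2>0.\tag{4}$$
Under (2), $m\le n-1$.

**Proposition 1.** *Every $z=(A,P)\in\mathcal A\times\mathcal P$ satisfies*
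$$\|P\|\le\frac{\sqrt n+nm\|\beta\|\sqrt{\mathcal L(z)}}{\sigma_{\min}(\mathcal O)}.$$
*Hence the sublevel sets of* **(OP)** *are compact. If $\mathcal L(z)<\tau$, then $P$ and $K(A)$ are nonsingular and $z$ is regular.*

*Proof:* With $R=R(z)$, telescoping gives
$$PA^k-\Lambda^kP=\sum_{j=0}^{k-1}\Lambda^{k-1-j}RA^j,\qquad 0\le k\le n-1.\tag{5}$$
All powers of $A$ lie in $\mathcal A$. Thus $\|A^j\|_2\le\sqrt n$ and $\|A^j\mathbf 1\|\le\sqrt n$. Since $\beta P\in\mathcal S$, also $\|\beta PA^k\|\le1$.

Multiplying (5) on the left by $\beta$ shows that each row of $\mathcal OP$ has norm at most $1+\sqrt n\,m\|\beta\|\|R\|$. This gives the bound on $P$.

Multiplying (5) on the right by $\mathbf 1$ and using $P\mathbf 1=\mathbf 1$ gives
$$\|PK(A)-K(\Lambda)\|\le nm\|R\|.$$
If $\mathcal L(z)<\tau$, the right side is less than $\sigma_{\min}(K(\Lambda))$, so $PK(A)$ is nonsingular. If moreover $VA=\Lambda V$ and $V\mathbf 1=0$, then $VA^k\mathbf 1=\Lambda^kV\mathbf 1=0$ for all $k$. Hence $VK(A)=0$ and $V=0$. $\square$

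Let $\mathcal N(z)$ be the normal cone of $\mathcal A\times\mathcal P$ at $z$, and put $\chi(z)=\operatorname{dist}(0,\nabla\mathcal L(z)+\mathcal N(z))$. The constraints are linear, so the KKT conditions hold exactly when $\chi(z)=0$.

We use Theorem 3.1 of [8]: if a subanalytic function $\varphi$ has closed domain and is continuous on it, then near each critical point $\bar z$ one has $|\varphi-\varphi(\bar z)|^\theta\le C\operatorname{dist}(0,\partial\varphi)$ for some $\theta\in(0,1)$. Apply it to $\mathcal L$ plus the indicator function of $\mathcal A\times\mathcal P$. Near a noncritical point the same inequality holds because $\chi$ is lower semicontinuous. The exponent can always be increased. By compactness of the sublevel sets, for each real $v$ there are therefore $\theta\in(\frac12,1)$, $C$ and $\varepsilon_v>0$ such that
$$|\mathcal L(z)-v|^\theta\le C\chi(z)\quad\text{for all feasible }z\text{ with }|\mathcal L(z)-v|<\varepsilon_v.\tag{6}$$

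**Proposition 2.** *Put $e_\ell=\mathcal L_\ell-\mathcal L_\infty$. There is $\kappa>0$ such that*
$$e_\ell=O(\ell^{-1-2\kappa}),\qquad \sum_{k\ge\ell}\sqrt{\delta_k}=O(\ell^{-\kappa}).$$
*If $z_\ell\to\bar z$, $\mathcal L_\infty=0$, and $\sqrt{\mathcal L}\le C\chi$ at the feasible points near $\bar z$, then both quantities decay geometrically.*

*Proof:* The actual steps may be long, so we apply (6) at an auxiliary point. Put $M=\bar\gamma+1+(\sqrt n+\|\Lambda\|_2)^2$. Let $\hat V$ minimize
$$\nabla_P\mathcal L(A_{\ell+1},P_\ell)\cdot V+M\|V\|^2\quad\text{subject to }P_\ell+V\in\mathcal P,$$
and set $\hat z_\ell=(A_{\ell+1},P_\ell+\hat V)$. The minimum is at most zero, so expanding the quadratic $\mathcal L(A_{\ell+1},\cdot)$ gives
$$\mathcal L(\hat z_\ell)\le\mathcal L_\ell-(\bar\gamma+1)\|\hat V\|^2.$$
Step-c gives $\mathcal L_{\ell+1}\le\mathcal L(\hat z_\ell)+\bar\gamma\|\hat V\|^2$. Therefore
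$$\|\hat V\|^2\le\delta_\ell,\qquad 0\le\mathcal L_\ell-\mathcal L(\hat z_\ell)\le(1+\bar\gamma)\delta_\ell.\tag{7}$$

The optimality conditions for $A_{\ell+1}$ and $\hat V$ together read
$$0\in\nabla\mathcal L(A_{\ell+1},P_\ell)+(2\gamma_\ell W_\ell,\,2M\hat V)+\mathcal N(\hat z_\ell).$$
By (3), $\gamma_\ell\|W_\ell\|\le\sqrt{\bar\gamma\delta_\ell}$. All points involved lie in one compact sublevel set, on which $\nabla\mathcal L$ is Lipschitz. Hence $\chi(\hat z_\ell)\le C\sqrt{\delta_\ell}$.

Now use (7), and (6) with $v=\mathcal L_\infty$. For large $\ell$ we get $e_\ell\le C\delta_\ell^{1/(2\theta)}+(1+\bar\gamma)\delta_\ell$. Since $2\theta\ge1$ and $\delta_\ell\to0$, this yields
$$e_\ell^{2\theta}\le C\delta_\ell=C(e_\ell-e_{\ell+1}).\tag{8}$$
If some $e_\ell$ vanishes, the claims are trivial. Otherwise, (8) and concavity give
$$\sqrt{\delta_\ell}\le C\delta_\ell e_\ell^{-\theta}\le C\big(e_\ell^{1-\theta}-e_{\ell+1}^{1-\theta}\big),$$
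so $\sum_{k\ge\ell}\sqrt{\delta_k}\le Ce_\ell^{1-\theta}$. By convexity,
$$e_{\ell+1}^{1-2\theta}-e_\ell^{1-2\theta}\ge(2\theta-1)\delta_\ell e_\ell^{-2\theta}\ge1/C.$$
Thus $e_\ell=O(\ell^{-1/(2\theta-1)})$, and the first claim holds with $\kappa=(1-\theta)/(2\theta-1)$.

Under the additional hypotheses, $\hat z_\ell\to\bar z$. Then (8) and the bound on the sum hold with $\theta=\frac12$, and (8) becomes $e_{\ell+1}\le(1-1/C)e_\ell$. $\square$

The derivative of $R$ at $z=(A,P)$ is $J_z(W,V)=PW+VA-\Lambda V$. For feasible $\bar z$, let $T(\bar z)$ be the space of directions $(W,V)$ that satisfy $V\mathbf 1=0$ and leave unchanged the value of every inequality constraint active at $\bar z$.

**Proposition 3.** *Suppose that the data are transversal and $\bar z$ solves Problem 1. Then $J_{\bar z}$ maps $T(\bar z)$ onto $\mathbb R^{n\times n}$, and $\sqrt{\mathcal L}\le C\chi$ at the feasible points near $\bar z$.*

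*Proof:* Write $\bar z=(A,P)$ and $\alpha=\beta P$. Then $\Psi(A,\alpha)=h$, and $P$ and $K(A)$ are nonsingular by Proposition 1. Let $T_A\times T_\alpha$ be the tangent space of the face of $\mathcal A\times\mathcal S$ that contains $(A,\alpha)$ in its relative interior. Then
$$T(\bar z)=\{(W,V): W\in T_A,\ V\mathbf 1=0,\ \beta V\in T_\alpha\}.$$

By transversality, the derivative $d\Psi$ at $(A,\alpha)$ maps $T_A\times T_\alpha$ onto $\mathbb R^{2n-1}$. Its kernel in the larger space $\mathbb R^{n\times n}\times\{a:a\mathbf 1=0\}$ therefore has dimension $n^2-n$.

If $X\mathbf 1=0$ and $S_t=I-tX$, then $\Psi(S_t^{-1}AS_t,\alpha S_t)$ does not depend on $t$. So $(XA-AX,-\alpha X)$ lies in this kernel. This vector vanishes only for $X=0$, because $XA=AX$ and $X\mathbf 1=0$ imply $XK(A)=0$. The matrices with $X\mathbf 1=0$ form a space of dimension $n^2-n$, so these vectors fill the kernel.

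Given $Y\in\mathbb R^{n\times n}$, choose $(W,a)\in T_A\times T_\alpha$ with $d\Psi(W,a)=d\Psi(P^{-1}Y,0)$. There is then an $X$ with
$$X\mathbf 1=0,\qquad P^{-1}Y-W=XA-AX,\qquad a=\alpha X.$$
For $V=PX$ we have $(W,V)\in T(\bar z)$ and $J_{\bar z}(W,V)=P(W+XA-AX)=Y$. This proves surjectivity.

For $z$ near $\bar z$, the restriction of $J_z$ to $T(\bar z)$ thus has a uniformly bounded right inverse. If $z$ is also feasible, each constraint active at $z$ is active at $\bar z$, so $\mathcal N(z)\perp T(\bar z)$. Projecting onto $T(\bar z)$ gives
$$\chi(z)\ge2\big\|(J_z|_{T(\bar z)})^*R(z)\big\|\ge\|R(z)\|/C.\qquad\square$$

To extract an exact solution from an iterate $z=(A,P)$, put $t=\|R(z)\|$ and consider the convex quadratic program
$$\textbf{(QP}[z]\textbf{)}:\quad\min_{W,V}\ \|W\|^2+\|V\|^2\quad\text{s.t.}\quad
\begin{cases}R(z)+J_z(W,V)=0,\quad P+V\in\mathcal P,\\ A+W\ge t\mathbf 1\mathbf 1^\top,\quad (A+W)\mathbf 1\le(1-t)\mathbf 1.\end{cases}$$

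**Theorem 1.** *Assume* (1). *For every run of the algorithm there is $\kappa>0$ such that the following hold.*

(i) *We have $\mathcal L_\ell-\mathcal L_\infty=O(\ell^{-1-2\kappa})$ and $\sum_{k\ge\ell}\|R_{k+1}-R_k\|=O(\ell^{-\kappa})$. The iterates are bounded. Every limit point has value $\mathcal L_\infty$, satisfies the KKT conditions, and is not a local maximum.*

(ii) *The whole sequence $z_\ell$ converges, with $\sum_{k\ge\ell}\|z_{k+1}-z_k\|=O(\ell^{-\kappa})$, in each of these cases:*

- (a) *$\mathcal L_\infty<\tau$, with $\tau$ given by* (4);
- (b) *some limit point is regular;*
- (c) *there is $\gamma>0$ such that $\gamma_\ell\ge\gamma$ whenever $\mathcal L_\ell\ge\tau$.*

(iii) *There is $\varepsilon_0>0$, depending only on the data, such that $z_\ell$ converges to a solution of Problem 1 if $\mathcal L_k<\varepsilon_0$ for some $k$.*

(iv) *Suppose that the data are transversal and $\mathcal L_\infty=0$. Then $\|z_\ell-\lim_k z_k\|=O(q^\ell)$ for some $q\in(0,1)$. For every large $\ell$, the program* **(QP**$[z_\ell]$**)** *has a solution $(W,V)$, the matrix $P^+=P_\ell+V$ is nonsingular, and $\big((P^+)^{-1}\Lambda P^+,P^+\big)$ solves Problem 1 exactly.*

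**Remark 3.** For data (2) and $\gamma_\ell\equiv0$, part (i) contains Theorem 1 of [1]. Parts (i), (ii)(a), (ii)(b), (iii) and (iv) all apply to the unmodified iterates.

Condition (c) holds on every run if we take $\gamma_\ell=1$ while $\mathcal L_\ell\ge\tau$ and $\gamma_\ell=0$ afterwards. It also holds for $\gamma_\ell=\mathcal L_\ell$, which does not require computing $\tau$. For weights that stay bounded away from zero, convergence would already follow from boundedness and [4].

**Remark 4.** If $(A_*,P_*)$ solves Problem 1, then $\mathcal L_0\le\|P_*(A_0-A_*)\|^2$. By (iii), every $A_0$ near $A_*$ leads to a solution, although solutions need not be isolated. A start drawn uniformly from $\mathcal A$ therefore succeeds with positive probability on every solvable instance.

*Proof* of **Theorem 1:** (i) The rates and the boundedness follow from Lemma 1 and Propositions 1 and 2. Let $\bar z=(\bar A,\bar P)$ be a limit point. By continuity, $\mathcal L(\bar z)=\mathcal L_\infty$.

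For $A\in\mathcal A$ we have $\mathcal L_{\ell+1}\le\mathcal L(A,P_\ell)+\bar\gamma\|A-A_\ell\|^2$. In the limit, $\bar A$ minimizes $\mathcal L(A,\bar P)+\bar\gamma\|A-\bar A\|^2$. It thus satisfies the first-order condition for $\mathcal L(\cdot,\bar P)$, and minimizes this convex function over $\mathcal A$.

For $P\in\mathcal P$, Step-c gives
$$\big(\nabla_P\mathcal L(z_\ell)+2\gamma_{\ell-1}V_{\ell-1}\big)\cdot(P-P_\ell)\ge0.$$
Here $\gamma_{\ell-1}V_{\ell-1}\to0$ by (3). The limit is the first-order condition in $P$, so $\chi(\bar z)=0$.

If $\bar z$ were a local maximum, $\mathcal L(\cdot,\bar P)$ would be constant near $\bar A$ in $\mathcal A$, and hence on an open set of matrices. Its quadratic part $\|\bar PW\|^2$ would vanish identically, contrary to $\bar P\mathbf 1=\mathbf 1$.

(ii) We begin with (b). Let $\bar z=(\bar A,\bar P)$ be a regular limit point. There are $r,C_1>0$ such that
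$$\begin{aligned}\|W\|&\le C_1\|PW\|&&\text{if }\|P-\bar P\|<r,\\ \|V\|&\le C_1\|VA-\Lambda V\|&&\text{if }\|A-\bar A\|<2r\text{ and }V\mathbf 1=0.\end{aligned}$$
By Proposition 2 we can choose $k$ with
$$\|z_k-\bar z\|+2C_1\sum_{\ell\ge k}\sqrt{\delta_\ell}<r.$$
Suppose that $\ell\ge k$ and $\|z_\ell-\bar z\|<r$. By (3), $\|W_\ell\|\le C_1\sqrt{\delta_\ell}<r$. Then $\|A_{\ell+1}-\bar A\|<2r$, and (3) also gives $\|V_\ell\|\le C_1\sqrt{\delta_\ell}$. By induction, $\|z_\ell-\bar z\|<r$ and $\|z_{\ell+1}-z_\ell\|\le2C_1\sqrt{\delta_\ell}$ for all $\ell\ge k$. Proposition 2 now gives the claim.

Case (a) is contained in (b) by Proposition 1. In case (c), either (a) holds or $\gamma_\ell\ge\gamma$ for all $\ell$. In the latter event, (3) gives $\|z_{\ell+1}-z_\ell\|\le\sqrt{\delta_\ell/(2\gamma)}$, and Proposition 2 applies again.

(iii) Take $\varepsilon_0$ from (6) with $v=0$. A limit point has $\chi=0$ and value $\mathcal L_\infty<\varepsilon_0$. So $\mathcal L_\infty=0$, and (ii)(a) applies.

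(iv) By (ii)(a) and its proof, $z_\ell$ tends to a solution $\bar z$, and $\|z_{\ell+1}-z_\ell\|\le C\sqrt{\delta_\ell}$ for large $\ell$. Propositions 2 and 3 give the linear rate.

Let $\ell$ be large, and put $t=\|R_\ell\|$ and $W'=t(\mathbf 1\mathbf 1^\top-2nA_\ell)$. The matrix $A_\ell+W'=(1-2nt)A_\ell+t\mathbf 1\mathbf 1^\top$ has entries at least $t$ and row sums at most $1-nt$. By Proposition 3, there is $(W'',V'')\in T(\bar z)$ of norm $O(t)$ with
$$R_\ell+J_{z_\ell}(W'+W'',V'')=0.$$
Adding $(W'',V'')$ does not change the constraints active at $\bar z$, and the other constraints have slack bounded away from zero. So $(W'+W'',V'')$ is feasible for **(QP**$[z_\ell]$**)**, and the optimal $(W,V)$ has norm $O(t)$.

Consequently $P^+$ has a uniformly bounded inverse. The linear equation in the program gives $P^+(A_\ell+W)-\Lambda P^+=VW$, and so
$$(P^+)^{-1}\Lambda P^+=A_\ell+W+O(t^2).$$
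Since $A_\ell+W$ satisfies every inequality defining $\mathcal A$ with slack at least $t$, this matrix lies in $\mathcal A$ for large $\ell$. $\square$

## 4 A Divergent Run

Some condition is needed in Theorem 1(ii), even when the nonuniqueness discussed in [1, Remark 4] never occurs.

**Theorem 2.** *There are data* (2) *with $n=3$ and positive $\lambda$, and a matrix $A_0\in\mathcal A$, for which the unmodified algorithm behaves as follows. Every subproblem has exactly one solution, every $P_\ell$ is nonsingular, and $\mathcal L_\infty$ is the optimal value of* **(OP)**. *Nevertheless, $A_{2\ell}$ and $A_{2\ell+1}$ converge to different limits.*

In outline, two columns of $P_\ell$ merge in the limit. The matrix $A_{\ell+1}$ depends on the direction from which $P_\ell$ approaches this singular limit. We compute how one iteration acts on that direction, and find a cycle of period two.

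*Proof:* **Step 1: the data.** For small $\varepsilon\ge0$, let $\lambda=(0.15,\ 0.13-\varepsilon,\ 0.05)$. Let $x$ be the column with entries $x_i=\lambda_i/(3\lambda_i+0.45)$, and put
$$a=\frac{x^\top\Lambda x}{x^\top x},\qquad b=\frac{a+0.45}2,\qquad c=\mathbf 1^\top(aI-\Lambda)x,\qquad \beta^\top=\frac{(aI-\Lambda)x}{c}.$$
At $\varepsilon=0$ these quantities are
$$x=(\tfrac16,\tfrac{13}{84},\tfrac1{12})^\top,\quad a=0.13,\quad b=0.29,\quad c=\tfrac1{300},\quad\beta=(-1,0,2).$$
In general $(a-\lambda_2)\|x\|^2=\varepsilon(x_1^2+x_3^2)$. So for small $\varepsilon>0$ we have $a>\lambda_2$, and (2) holds. The definitions give
$$\beta x=0,\qquad \Lambda x=ax-c\beta^\top,\qquad \Lambda\mathbf 1=2(a+b)x-3c\beta^\top.\tag{9}$$
Every feasible pair satisfies $\beta R\mathbf 1=\beta PA\mathbf 1-\beta\Lambda\mathbf 1\ge3c\|\beta\|^2$. By the Cauchy-Schwarz inequality,
$$\mathcal L\ge\mathcal L_*:=3c^2\|\beta\|^2.$$

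Complete $q_0=x/\|x\|$ and $q_2=\beta^\top/\|\beta\|$ to an orthonormal basis $q_0,q_1,q_2$, continuously in $\varepsilon$. Since $\Lambda$ is symmetric, there are numbers $a'$ and $k_1$ with
$$\Lambda q_0=aq_0-k_0q_2,\qquad \Lambda q_1=a'q_1-k_1q_2,\qquad k_0=c\|\beta\|/\|x\|.$$
We have $k_1\ne0$, also at $\varepsilon=0$. Otherwise $q_1$ would be a multiple of a coordinate vector, and no such vector is orthogonal to $x$.

The numbers $a,a'$ are the eigenvalues of the compression of $\Lambda$ to $\ker\beta$. At $\varepsilon=0$, this plane is spanned by $x$ and $(0,1,0)^\top$, and the compression is $0.13I$. For $\varepsilon>0$, all $\beta_i$ are nonzero, so $a,a'$ strictly interlace $\lambda$. As $a>\lambda_2$, we obtain
$$\lambda_1>a>\lambda_2>a'>\lambda_3,\qquad D:=a-a'\to0^+\ \text{ as }\varepsilon\to0^+.$$

**Step 2: the subproblems.** Let $\mathcal P_0=\{P:P\mathbf 1=\mathbf 1,\ \beta P=(1,0,0)\}$. Its elements are parametrized by rows $u,w\in\mathbb R^2$:
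$$P(u,w)=[\mathbf 1-Y\mathbf 1,\ Y],\qquad Y=q_0y_0+q_1y_1,\qquad y_0=\|x\|(1,1)+\frac u{k_0},\qquad y_1=\frac w{k_1}.$$
Consider $A=\begin{bmatrix}0&0\\ g&B\end{bmatrix}$ with $B$ of order two, and put $E=u+w$. By (9), the residual of $(A,P(u,w))$ satisfies
$$\begin{aligned}
q_0^\top R&=\big[\,y_0(g+a\mathbf 1)-2(a+b)\|x\|,\ \ y_0(B-aI)\,\big],\\
q_1^\top R&=\big[\,y_1(g+a'\mathbf 1),\ \ y_1(B-a'I)\,\big],\\
q_2^\top R&=c\|\beta\|(1,1,1)+[\,-E\mathbf 1,\ E\,].
\end{aligned}\tag{10}$$
The last row has squared norm $\mathcal L_*+\|E\|^2+(E\mathbf 1)^2$.

Write $\langle s,d\rangle$ for the row $(s+d,s-d)$, and call $d$ its *odd part*. For $|\eta|<0.65$ put $f=\langle\eta,1\rangle$. For small $u$, define $A(u,\eta)$ by the linear equations
$$y_0B=ay_0,\qquad y_0(g+a\mathbf 1)=2(a+b)\|x\|,\qquad fB=a'f,\qquad f(g+a'\mathbf 1)=0.$$
The rows $y_0,f$ are independent, so $A(u,\eta)$ is well defined and analytic. At $u=0$,
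$$g=b\begin{pmatrix}1\\1\end{pmatrix}-\eta(a'+b)\begin{pmatrix}1\\-1\end{pmatrix},\qquad B=a'I+\frac D2\begin{pmatrix}1-\eta\\1+\eta\end{pmatrix}(1,1).\tag{11}$$
For small $\varepsilon>0$, the block $[g,B]$ is positive with row sums below one. Hence $A(u,\eta)\in\mathcal A$ for small $u$.

*The minimization in $A$.* Let $(u,w)$ be small, with $w$ a nonzero multiple of $f$. Then $P=P(u,w)$ is nonsingular, because the columns of $Y$ span $\ker\beta$ and the first column lies outside it. At $A=A(u,\eta)$, the first two rows in (10) vanish and the third is positive. Thus $\nabla_A\mathcal L=2P^\top R$ has a positive first row, and its other rows vanish. Since the first row of $A$ is zero, $A(u,\eta)$ minimizes $\mathcal L(\cdot,P)$ over all nonnegative matrices. It is the only minimizer because $P$ is nonsingular.

*The minimization in $P$.* The eigenvalues $0,a,a'$ of $A=A(u,\eta)$ differ from those of $\Lambda$, so $\mathcal L(A,\cdot)$ is strictly convex. Its minimizer over the affine space $\mathcal P_0$ is analytic in $(u,\eta)$. At that minimizer,
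$$\nabla_P\mathcal L=\rho\mathbf 1^\top+\beta^\top(0,\nu_2,\nu_3)$$
for a unique column $\rho$ and unique numbers $\nu_2,\nu_3$.

For $u=0$, (10) shows that the minimizer is $P(0,0)$, with $R=c\beta^\top\mathbf 1^\top$. Then
$$\nabla_P\mathcal L=2(RA^\top-\Lambda R)=2c\beta^\top(A\mathbf 1)^\top-2c\Lambda\beta^\top\mathbf 1^\top,$$
so $\nu_2,\nu_3>0$. These inequalities persist for small $u$. The minimizer over $\mathcal P_0$ therefore satisfies the KKT conditions over $\mathcal P$, and is the unique minimizer there.

**Step 3: one iteration.** Write this minimizer as $P(u^+,w)$, where $u^+=u+\Delta$. By (10), the pair $(\Delta,w)$ minimizes
$$\frac{\|\Delta(B-aI)\|^2+(\Delta(g+a\mathbf 1))^2}{k_0^2}+\frac{\|w(B-a'I)\|^2+(w(g+a'\mathbf 1))^2}{k_1^2}+\|E\|^2+(E\mathbf 1)^2,\tag{12}$$
where now $E=u+\Delta+w$. Hence $(\Delta,w)$ equals $u$ times a matrix analytic in $(u,\eta)$. To first order in $u$ we may take $g,B$ from (11), and we do so in the following calculation.

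Put
$$\Delta=\langle p,0\rangle+p'f,\qquad w=\langle r,0\rangle+r'f,\qquad E=\langle s,d\rangle,\qquad N=1+3\eta^2.$$
Define the linear form $\omega_\eta\langle s,d\rangle=s-\eta d$, which vanishes on $f$, and let $t=\omega_\eta(u)$. Half of (12) equals
$$\frac{D^2(1+\eta^2)p'^2+2\big((a+b)p+D\eta p'\big)^2}{k_0^2}+\frac{D^2+2(a'+b)^2}{k_1^2}\,r^2+3s^2+d^2.$$
Since $r'$ is free, the only relation among the remaining variables is $s-\eta d=t+p+r$. Minimizing over $p'$ and $(s,d)$ gives
$$p'=-\Gamma p,\qquad \Gamma=\frac{2(a+b)\eta}{DN},\qquad E=\frac{t+p+r}{N}\langle1,-3\eta\rangle.$$
What remains is $c_0p^2+c_1r^2+c_2(t+p+r)^2$, where
$$c_0=\frac{2(a+b)^2(1+\eta^2)}{k_0^2N},\qquad c_1=\frac{D^2+2(a'+b)^2}{k_1^2},\qquad c_2=\frac3N.$$
With $\pi_i=c_i^{-1}/(c_0^{-1}+c_1^{-1}+c_2^{-1})$, its minimizer is
$$p=-\pi_0t,\qquad r=-\pi_1t,\qquad t+p+r=\pi_2t.$$

Introduce coordinates $(t,\xi,\eta)$ by $u=t\langle1+\eta\xi,\xi\rangle$, and put $\zeta=\xi+\pi_0\Gamma$. To first order, the odd part of $u^+$ is $t\zeta$. The odd part of $w=E-u^+$ is then $-t(\zeta+3\eta\pi_2/N)$, and $\omega_\eta(w)=-\pi_1t$.

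By Step 2, the next iterate is $A(u^+,\eta^+)$, where $\eta^+$ is determined by $\omega_{\eta^+}(w)=0$. Its first coordinate is $t^+=\omega_{\eta^+}(u^+)=\omega_{\eta^+}(E)$. The exact $u^+$ and $w$ are both $t$ times analytic functions of $(t,\xi,\eta)$. After cancelling $t$, one exact iteration is therefore a map
$$F(t,\xi,\eta)=\big(t\,\mu(t,\xi,\eta),\ \xi^+,\ \eta^+\big)$$
whose values at $t=0$ are given by
$$\eta^+=\eta+\frac{\pi_1}{\zeta+3\eta\pi_2/N},\qquad \mu=\frac{\pi_2(1+3\eta\eta^+)}N,\qquad \xi^+=\frac\zeta\mu.\tag{13}$$
Near any point $(0,\xi,\eta)$ where these denominators are nonzero and $|\eta^+|<0.65$, the map $F$ is analytic, and for $t\neq0$ it describes the algorithm.

**Step 4: a cycle of period two.** Exchanging states 2 and 3 acts by $S(t,\xi,\eta)=(t,-\xi,-\eta)$. It preserves **(OP)**, and the minimizers are unique, so $F$ commutes with $S$.

For $1/\sqrt3\le\eta\le\sqrt{2/5}$, set
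$$\bar\mu=\frac{\pi_2(1-3\eta^2)}N\in(-1,0],\qquad \xi=-\frac{\pi_0\Gamma}{1+\bar\mu}.$$
Then $\zeta=\xi+\pi_0\Gamma=-\bar\mu\xi$. Consider the continuous function
$$\Phi(\eta)=\pi_1+2\eta\Big(\zeta+\frac{3\eta\pi_2}N\Big).$$
At the left endpoint, $\zeta=0$ and $\Phi>0$. At the right endpoint, $\bar\mu=-\pi_2/11$. As $\varepsilon\to0^+$, each $\pi_i$ has a positive limit, whereas $\Gamma\to+\infty$. So $\zeta\to-\infty$ at the right endpoint.

Fix $\varepsilon>0$ so small that $\Phi<0$ there. Then $\Phi$ has an interior zero $\eta_*$; let $\xi_*$ be the corresponding value of $\xi$. At $(0,\xi_*,\eta_*)$ the first denominator in (13) equals $-\pi_1/(2\eta_*)\ne0$, and
$$\eta^+=-\eta_*,\qquad \mu=\bar\mu\in(-1,0),\qquad \xi^+=-\xi_*.$$
Thus $(0,\xi_*,\eta_*)$ is a fixed point of the analytic map $G=S\circ F$.

We use the stable manifold theorem in the following form, which requires neither invertibility nor hyperbolicity [14, Theorem 5.1]. Through a fixed point of a smooth map passes a $C^1$ manifold tangent to the sum of the generalized eigenspaces of the Jacobian with eigenvalues of modulus less than one. Orbits that start on it close enough to the fixed point stay in any prescribed neighborhood and converge to the fixed point.

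The form $dt$ is a left eigenvector of the Jacobian of $G$, with eigenvalue $\bar\mu$. It vanishes on the generalized eigenspaces of all other eigenvalues, so it cannot vanish on that of $\bar\mu$. The stable manifold therefore contains points with $t\ne0$ arbitrarily near the fixed point. Take $A_0=A(u,\eta)$ for such a point.

Since $\mu\ne0$ near the fixed point, $t$ never vanishes along the orbit, and neither does $w$. By Step 2, all subproblems have unique solutions and all $P_\ell$ are nonsingular. From $F^\ell=S^\ell G^\ell$ we obtain
$$P_\ell\to P(0,0),\qquad \mathcal L_\ell\to\mathcal L_*,\qquad A_{2\ell}\to A(0,\eta_*),\qquad A_{2\ell+1}\to A(0,-\eta_*).$$
By (11), the last two limits differ. $\square$

**Remark 5.** The row-sum constraints are inactive along this run. Replacing $\Lambda$ and $A_\ell$ by $s\Lambda$ and $sA_\ell$, with $0<s\le1$, gives another divergent run, with limiting value $s^2\mathcal L_*$. So the threshold in Theorem 1(ii)(a) must depend on the data, even for $n=3$.

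## 5 Concluding Remarks

The AM algorithm of [1] converges on every run whose objective tends to zero. For generic data it then converges linearly, and Problem 2 is solved exactly after finitely many quadratic programs. Divergence is possible only at objective values of at least $\tau$, and a proximal term at those values removes it.

These results have limits. The threshold $\tau$ is small when $K(\Lambda)$ is ill conditioned, and the constants $\kappa$, $q$ and $\varepsilon_0$ are not explicit. We do not prove that an arbitrary start reaches a global minimizer. An efficient method with that guarantee is unlikely for general data, since the closely related problem of positive realization at the McMillan degree is $\exists\mathbb R$-complete [15]. Finally, the run in Theorem 2 uses special data and a special start. Whether divergence can occur on an open set of data and starts is not decided here.
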